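# A sharp dimension-free form of Vapnik's inequality for principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations from an arbitrary distribution on $\mathbb R^d$, and take as loss the squared distance to a linear subspace of dimension $k<d$. Put $v=k+1$ and let $s\ge v$. Except with probability $2(es/v)^ve^{-s}$, there is a single function $h$ with $\mathbb Eh^2\le s/n$ such that the empirical risk of every subspace is at least its risk discounted by $(1-h)^2$. Consequently $k+1$ replaces the VC dimension in Vapnik's one-sided inequality for principal component analysis. Examples show that this is the limit of improvement in two senses. For a Poisson sample size, the underlying exponential moment bound is exactly best possible for every $k<d$. As $k/n\to\gamma\in(0,1)$, the resulting bound on the empirical risk is attained for every limiting law of the loss.

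## 1 Introduction

Let $x,x_1,x_2,\dots$ be i.i.d. vectors in $\mathbb R^d$, and let $S=\frac1n\sum_{i\le n}x_ix_i^\top$. Principal component analysis (PCA) minimizes the average squared distance from the sample to a $k$-dimensional subspace. The minimum is the sum of the $d-k$ smallest eigenvalues of $S$.

Akama [1] bounded both tails of sums of eigenvalues, for normal data, by applying an inequality of Vapnik [17] to this learning problem. The complexity term is a VC dimension, which he bounded by $c(k+1)(d-k+1)$. For affine subspaces this order is correct [2]. His last section asks for concentration inequalities that improve the theorem and help to select $k$.

Below we show that the complexity term can be lowered to $k+1$, or $k+2$ for affine subspaces, with no factor $\log n$ and for every distribution (Theorem 1). For linear subspaces we construct examples that match the probability (Theorem 2) and the size of the deviation (Theorem 3). In particular, suppose that the $L^p$ norm of each loss is at most $\tau$ times its mean, where $p\ge2$ and $\tau>1$. If $k/n\to\gamma\in(0,1)$ and $d-k\to\infty$, the worst limiting ratio of empirical risk to risk is exactly
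$$\Bigl(1-\sqrt{\tau^{p/(p-1)}\gamma}\Bigr)_+^2 .$$

The closest earlier results concern hyperplanes, $k=d-1$; see [10, 12, 16, 18]. Suppose that $x$ is isotropic and its one-dimensional marginals have fourth moments at most $\kappa$. Up to confidence terms, Oliveira [12, Theorem 3.1] proved $\lambda_{\min}(S)\ge1-7\sqrt{\kappa d/n}$, and Yaskov [18, Theorem 2.2] obtained the constant $4$. Our bound gives the constant $2$. Chafaï and Tikhomirov [5] reached the limit $(1-\sqrt{d/n})^2$ under tail assumptions on the projections of $x$. For general $k$, Reiß and Wahl [14] bounded the excess risk of the empirical minimizer for sub-Gaussian data. Theorem 1 is uniform over all subspaces and assumes no moments.

The proof is inspired by the barrier method of Batson, Spielman and Srivastava [3], which was adapted to random samples in [16]. Elementary symmetric polynomials were used for low-rank approximation in [7]. Comparing a sample with a random subsample is an idea of Clarkson and Shor [6]. The extremal probabilities in Theorem 2 are those familiar from the work of Campi and Garatti [4] on random convex programs. The new ingredient is a potential whose reciprocal is a supermartingale as observations arrive, and which also has an explicit lower bound when observations are deleted.

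Section 2 recalls Vapnik's inequality. Section 3 defines the deviation of a sample, and Section 4 bounds it. Section 5 derives the concentration inequalities and gives the matching examples. Section 6 discusses model selection and open cases.

## 2 Vapnik's inequality

Let $Q(x,H)\ge0$ be the loss of a hypothesis $H\in\Lambda$. We write $\mathbb E_x$ for expectation over $x$ with the sample held fixed, and put
$$R(H)=\mathbb E_xQ(x,H),\qquad R_{\rm emp}(H)=\frac1n\sum_{i=1}^nQ(x_i,H).$$
Vapnik's moment condition is
$$\|Q(\cdot,H)\|_p\le\tau R(H)<\infty\qquad(H\in\Lambda).\tag{1}$$
For $p>2$, the inequality [17, (5.43)], as used in [1], reads
$$R(H)-R_{\rm emp}(H)\le\varepsilon\,a(p)\,\tau R(H),\qquad a(p)=\Bigl(\frac12\Bigl(\frac{p-1}{p-2}\Bigr)^{p-1}\Bigr)^{1/p}>1,$$
with exceptional probability at most
$$4\exp\Bigl\{V\Bigl(\log\frac{2n}V+1\Bigr)-\frac{n\varepsilon^2}4\Bigr\}.\tag{2}$$
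Here $V<2n$ is the VC dimension of the level sets of the losses. We recall this only for comparison. Our counterpart of (2) will be $B_v(n\varepsilon^2/4)$, where
$$B_v(s)=2\exp\Bigl\{v\Bigl(\log\frac sv+1\Bigr)-s\Bigr\}\qquad(s\ge v).$$
Since $\log y\le2(\sqrt y-1)$, we have
$$B_v(s)\le2\exp\{-(\sqrt s-\sqrt v)^2\}.\tag{3}$$

## 3 Eigenvalues, empirical risks and discounted risks

Fix $0\le k<d$ and let $Q(x,H)=\operatorname{dist}(x,H)^2$. We consider two cases.

- In the *linear case*, $\Lambda$ consists of the $k$-dimensional linear subspaces, and $v=k+1$.
- In the *affine case*, $\Lambda$ consists of the $k$-dimensional affine subspaces, and $v=k+2$.

If $H$ is spanned by $k$ orthonormal eigenvectors of $S$, then $R_{\rm emp}(H)$ is the sum of the other $d-k$ eigenvalues.

Given points $x_1,\dots,x_\nu$, call a Borel function $h:\mathbb R^d\to[0,1]$ a *discount* if
$$\frac1n\sum_{i=1}^\nu Q(x_i,H)\ \ge\ \mathbb E_x\bigl[(1-h(x))^2Q(x,H)\bigr]\qquad\text{for all }H\in\Lambda.\tag{4}$$
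The function $h\equiv1$ is always a discount. The *deviation* of the points is the infimum of $n\,\mathbb E_xh^2$ over all discounts. We denote it by $\Delta$ when $\nu=n$. We denote it by $\widetilde\Delta$ when $\nu$ is Poisson with mean $n$ and independent of the $x_i$.

The following lemma lets us pass to limits in (4).

**Lemma 1.** *For Borel functions $h_j:\mathbb R^d\to[0,1]$, there is a Borel function $h:\mathbb R^d\to[0,1]$ such that $\mathbb E_xh^2\le\liminf\mathbb E_xh_j^2$ and*
$$\mathbb E_x[(1-h)^2w]\le\limsup_j\mathbb E_x[(1-h_j)^2w_j]$$
*whenever nonnegative Borel functions $w_j$ converge pointwise to $w$.*

*Proof.* Pass to a subsequence along which $\mathbb E_xh_j^2$ tends to its lower limit and $h_j$ converges weakly in $L^2$ to some $h$. The first assertion follows. For $T>0$, the functional $g\mapsto\mathbb E_x[(1-g)^2\min(w,T)]$ is convex and continuous on $L^2$, hence weakly lower semicontinuous. Also $\min(w_j,T)\to\min(w,T)$ in $L^1$. This proves the second assertion with $\min(w,T)$ on the left. Let $T\to\infty$. ∎

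In particular, the infimum defining the deviation is attained. The deviation is also lower semicontinuous in the points, and therefore measurable.

## 4 Deviation of PCA as a learning problem

**Theorem 1.** *For every distribution on $\mathbb R^d$ and every $n\ge1$, in both the linear and the affine case,*
$$\mathbb E\,e^{(1-\theta)\widetilde\Delta}\le\theta^{-v}\qquad(0<\theta<1),\tag{5}$$
*and*
$$P(\Delta\ge s)\le B_v(s)\qquad(s\ge v).\tag{6}$$

The right side of (5) is the moment generating function of the gamma distribution with shape $v$, evaluated at $1-\theta$.

The proof uses the cone of a hyperbolic polynomial. A real homogeneous polynomial $P$ with $P(e)>0$ is *hyperbolic* with respect to $e$ if $r\mapsto P(A+re)$ has only real roots for every $A$.

**Proposition 1** (Gårding [9]). *For such a polynomial, the connected component of $\{P\ne0\}$ containing $e$ is an open convex cone.*

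For a symmetric $D\times D$ matrix $A$ and $1\le v\le D$, let $e_v(A)$ be the sum of its principal minors of order $v$. Up to a positive constant, $e_v(A+rI)$ is the $(D-v)$-th derivative of $\det(A+rI)$ in $r$. By Rolle's theorem, $e_v$ is hyperbolic with respect to $I$. Let $\Gamma$ be its cone, and put
$$f(A)=\begin{cases}e_v(A)&(A\in\Gamma),\\0&(A\notin\Gamma).\end{cases}$$
This function is positively homogeneous of degree $v$. It is locally Lipschitz, because $e_v$ vanishes on the boundary of $\Gamma$.

**Lemma 2.**

(a) *For all $A$ and all $z\in\mathbb R^D$, the function $r\mapsto f(A+rzz^\top)$ is convex and nondecreasing. If $A\in\Gamma$, there is $\ell\ge0$ such that it equals $f(A)(1+r\ell)$ on a neighbourhood of $[0,\infty)$.*

(b) *If $A\in\Gamma$ and $\Pi$ is an orthogonal projection of rank $v-1$, then $\operatorname{tr}\bigl(A(I-\Pi)\bigr)\ge0$.*

*Proof.* The positive definite matrices form a connected set on which $e_v>0$, so they lie in $\Gamma$. If $A\in\Gamma$ and $C$ is positive semidefinite, then $A+C=(A-\delta I)+(C+\delta I)\in\Gamma$, as we see by taking $\delta>0$ small.

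(a) It follows that $\{r:A+rzz^\top\in\Gamma\}$ is empty, is $\mathbb R$, or is a half-line $(r_0,\infty)$. Every minor of $A+rzz^\top$ is affine in $r$, and so is $e_v$. This affine function is positive on the set just described, and it vanishes at $r_0$ in the last case. Along the line, $f$ is therefore either zero or the positive part of a nondecreasing affine function.

(b) Since $e_v$ depends only on the eigenvalues, we may assume that $\Pi$ projects onto the first $v-1$ coordinates. The polynomial $e_v(A+r\Pi)$ has degree at most $v-1$ in $r$, and its coefficient of $r^{v-1}$ is $\sum_{i\ge v}A_{ii}$. The polynomial is positive for all $r\ge0$, so this coefficient is nonnegative. ∎

The main step concerns distributions with finite support. Let $z_1,\dots,z_M\in\mathbb R^D$ have positive probabilities $\mu_1,\dots,\mu_M$, and fix $\delta>0$. For $t>0$, a vector of counts $N\in\mathbb Z_{\ge0}^M$, and $h\in\mathbb R^M$, put
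$$A_t(N,h)=\delta I+\sum_a\bigl(N_a-t\mu_a(1-h_a)^2\bigr)z_az_a^\top,\qquad\|h\|^2=\sum_a\mu_ah_a^2 .$$
Let $N(t)$ be a vector of independent Poisson processes with rates $\mu_a$.

**Lemma 3.** *There is a vector $h\in[0,1]^M$, depending on $N(n)$, such that $A_n(N(n),h)\in\Gamma$ and*
$$\mathbb E\,e^{(1-\theta)n\|h\|^2}\le\theta^{-v}\qquad(0<\theta<1).$$

*Proof.* Define the potential
$$\Psi_t(N)=\max_{h\in\mathbb R^M}f\bigl(A_t(N,h)\bigr)\,e^{-t\|h\|^2}.$$
The choice $h\equiv1$ gives $\Psi_t(N)\ge f(\delta I)e^{-t}>0$. The first factor grows at most polynomially in $h$. So for fixed $N$, and for $t$ in a compact subset of $(0,\infty)$, the maximum is attained in a fixed compact set. It follows that $t\mapsto\Psi_t(N)$ is locally Lipschitz.

*The maximizer.* Let $h$ be a maximizer. Then $A=A_t(N,h)$ lies in the open set $\Gamma$. Let $\ell_a\ge0$ be the number given by Lemma 2(a) for $A$ and $z_a$. Differentiating in $h_a$ gives
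$$(1-h_a)\ell_a=h_a .\tag{7}$$
Thus $h_a=\ell_a/(1+\ell_a)\in[0,1)$.

*Adding observations.* Let $\mathbf 1_a$ be the $a$-th unit vector. Using the same $h$ for the counts $N+\mathbf 1_a$ gives $\Psi_t(N+\mathbf 1_a)\ge(1+\ell_a)\Psi_t(N)$. Hence
$$\frac1{\Psi_t(N+\mathbf 1_a)}-\frac1{\Psi_t(N)}\le-\frac{h_a}{\Psi_t(N)}.\tag{8}$$
Wherever $\Psi_t(N)$ is differentiable in $t$, its derivative may be computed with the maximizer held fixed. By (7),
$$\partial_t\log\Psi_t(N)=-\sum_a\mu_a\bigl((1-h_a)^2\ell_a+h_a^2\bigr)=-\sum_a\mu_ah_a.\tag{9}$$
By (8) and (9), the function $G_t=1/\Psi_t$ satisfies
$$\partial_tG_t(N)+\sum_a\mu_a\bigl(G_t(N+\mathbf 1_a)-G_t(N)\bigr)\le0$$
for every $N$ and almost every $t$. The sum is the generator of the process $N(t)$ applied to $G_t$. Apply Dynkin's formula on $[\theta n,n]$, stopping when the total count reaches a large level. Letting that level tend to infinity, Fatou's lemma gives $\mathbb E[G_n(N(n))\mid N(\theta n)]\le G_{\theta n}(N(\theta n))$. Therefore
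$$\mathbb E\,\frac{\Psi_{\theta n}(N(\theta n))}{\Psi_n(N(n))}\le1.\tag{10}$$

*Deleting observations.* Now condition on $N(n)=N$. Fix a maximizer $h$ for $\Psi_n(N)$ and put $A=A_n(N,h)$. The coordinates of $N(\theta n)$ are conditionally independent binomial variables with parameters $(N_a,\theta)$. So the conditional mean of $A_{\theta n}(N(\theta n),h)$ is $\theta A+(1-\theta)\delta I$. By Lemma 2(a), Jensen's inequality applies to one coordinate at a time, and $f$ does not decrease when a multiple of $I$ is added. Hence
$$\mathbb E\bigl[f\bigl(A_{\theta n}(N(\theta n),h)\bigr)\bigm|N(n)=N\bigr]\ge f\bigl(\theta A+(1-\theta)\delta I\bigr)\ge\theta^vf(A).$$
Using this $h$ as a candidate in the definition of $\Psi_{\theta n}$, we obtain
$$\mathbb E\bigl[\Psi_{\theta n}(N(\theta n))\bigm|N(n)=N\bigr]\ge\theta^vf(A)e^{-\theta n\|h\|^2}=\theta^ve^{(1-\theta)n\|h\|^2}\,\Psi_n(N).$$
Divide by $\Psi_n(N)$, take expectations, and compare with (10). ∎

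It remains to remove the assumption of finite support.

*Proof of Theorem 1.* Choose Borel maps $\pi_j:\mathbb R^d\to\mathbb R^d$ with finite ranges such that $\pi_j(x)\to x$ for every $x$. In the linear case, put $z^{(j)}(x)=\pi_j(x)$ and $H_j=H$. In the affine case, put $z^{(j)}(x)=(j,\pi_j(x))\in\mathbb R^{d+1}$, and let $H_j$ be the linear span of $\{j\}\times H$. In both cases $H_j$ has dimension $v-1$ and codimension $d-k$, and
$$Q_j(x,H):=\operatorname{dist}(z^{(j)}(x),H_j)^2\longrightarrow Q(x,H).$$
To check this in the affine case, write $H=b+H_0$ with $H_0$ linear and $b\perp H_0$. If $w$ is the component of $\pi_j(x)-b$ orthogonal to $H_0$, then $Q_j(x,H)=|w|^2-\langle w,b\rangle^2/(j^2+|b|^2)$.

Apply Lemma 3, with $\delta=1/j$, to the law of $z^{(j)}(x)$. The counts of the transformed Poisson sample have the law of $N(n)$. Regard the resulting vector as a function $h_j$ of $x$, with value $h_a$ where $z^{(j)}(x)=z_a$. Lemma 2(b), applied to the projection onto $H_j$, gives almost surely
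$$\frac{d-k}j+\sum_{i=1}^\nu Q_j(x_i,H)\ge n\,\mathbb E_x\bigl[(1-h_j)^2Q_j(x,H)\bigr]\qquad\text{for all }H\in\Lambda.$$
By Lemma 1, $\widetilde\Delta\le\liminf_jn\,\mathbb E_xh_j^2$. Now (5) follows from Lemma 3 and Fatou's lemma.

Adding points cannot increase the deviation, so $\widetilde\Delta\ge\Delta$ on the event $\{\nu\le n\}$. This event is independent of $\Delta$. It has probability at least $1/2$, since $n$ is a median of $\nu$. Hence $\mathbb Ee^{(1-\theta)\Delta}\le2\theta^{-v}$. For $s>v$, Markov's inequality with $\theta=v/s$ gives (6). For $s=v$, (6) is trivial. ∎

## 5 The concentration inequalities and their optimality

For a probability distribution $\rho$ on $[0,\infty)$ and $\gamma>0$, define
$$\Phi(\rho,\gamma)=\sup_{u>0}\Bigl\{\int\frac q{1+uq}\,d\rho(q)-\frac\gamma u\Bigr\}.$$

**Corollary 1.** *Let $\gamma\ge v/n$. With probability at least $1-B_v(n\gamma)$, the following hold for all $H\in\Lambda$.*

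(a) *$R_{\rm emp}(H)\ge\Phi(\rho_H,\gamma)$, where $\rho_H$ is the law of $Q(x,H)$.*

(b) *If $\|Q(\cdot,H)\|_2<\infty$, then $R(H)-R_{\rm emp}(H)\le2\sqrt\gamma\,\|Q(\cdot,H)\|_2$.*

(c) *If (1) holds with $p\ge2$, and $\kappa=\tau^{p/(p-1)}$, then $R_{\rm emp}(H)\ge(1-\sqrt{\kappa\gamma})_+^2\,R(H)$.*

By (3), the probability is at least $1-\eta$ when $\sqrt{n\gamma}=\sqrt v+\sqrt{\log(2/\eta)}$. With $\gamma=\varepsilon^2/4$, part (b) is Vapnik's inequality with $p=2$, with $a(p)$ replaced by $1$, and with (2) replaced by $B_v(n\varepsilon^2/4)$.

*Proof.* By Theorem 1, with the stated probability there is a discount $h$ with $\mathbb E_xh^2\le\gamma$. Minimizing a quadratic in $h$ shows that
$$(1-h)^2q+\frac{h^2}u\ge\frac q{1+uq}\qquad(q\ge0,\ u>0),\tag{11}$$
which gives (a). Part (b) follows from $(1-h)^2\ge1-2h$ and the Cauchy–Schwarz inequality.

For (c), Hölder's inequality gives $\mathbb E_xQ^2\le R^{(p-2)/(p-1)}(\mathbb E_xQ^p)^{1/(p-1)}\le\kappa R^2$. Two applications of the Cauchy–Schwarz inequality then yield
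$$\sqrt{R\,R_{\rm emp}}\ge\mathbb E_x[(1-h)Q]\ge R-\sqrt{\kappa\gamma}\,R.\qquad∎$$

The counterpart of [1, Theorem 2] is as follows.

**Corollary 2.** *Suppose that $\mathbb Exx^\top=I$ and $\mathbb E|x|^4<\infty$. Let $\sigma_j^2$ be the supremum of $\mathbb E|\Pi x|^4$ over orthogonal projections $\Pi$ of rank $j$. Let $\lambda_1,\dots,\lambda_j$ be any $j$ eigenvalues of $S$, where $1\le j<d$, and let $\varepsilon,\delta>0$. Whenever the right sides are defined,*
$$P\Bigl(j-\sum_{i\le j}\lambda_i>\varepsilon\sigma_j\Bigr)\le B_{d-j+1}(n\varepsilon^2/4),$$
$$P\Bigl(\sum_{i\le j}\lambda_i-j>\varepsilon\sigma_{d-j}+\delta\Bigr)\le B_{j+1}(n\varepsilon^2/4)+P(\operatorname{tr}S-d>\delta).$$

*Proof.* We use the reduction of [1]. Let $H$ be spanned by the corresponding eigenvectors. Then
$$j-\sum\lambda_i=R(H^\perp)-R_{\rm emp}(H^\perp),\qquad\sum\lambda_i-j=R(H)-R_{\rm emp}(H)+\operatorname{tr}S-d.$$
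Apply Corollary 1(b) with $k=d-j$ and with $k=j$. ∎

For normal data, $\sigma_j^2=j(j+2)$. Gaussian methods [8] give a better right tail in that case when $j\ll d$. The optimality claimed below is over classes of distributions.

From now on we consider the linear case. We first show that the probabilities in Theorem 1 are sharp.

**Theorem 2.** *Fix $0\le k<d$ and let $v=k+1$.*

(a) *For each $0<\theta<1$, the supremum of $\mathbb Ee^{(1-\theta)\widetilde\Delta}$ over all $n$ and all distributions on $\mathbb R^d$ equals $\theta^{-v}$.*

(b) *For each $s\ge v$, with the supremum taken over all distributions on $\mathbb R^d$,*
$$\liminf_{n\to\infty}\ \sup P(\Delta\ge s)\ge\frac{\sqrt v}{2es}\,B_v(s).$$

*Proof.* (a) Let $b_1,\dots,b_v$ be orthonormal vectors. For $L>1$ put $x=L^Ub_J$, where $U$ is uniform on $[0,1]$ and $J$ is independent and uniform on $\{1,\dots,v\}$. We use the same pairs $(U_i,J_i)$ for all $L$. Let $U_j^*$ be the largest $U_i$ with $J_i=j$ in the Poisson sample, or $0$ if there is none.

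Put $w=\sum_jL^{-U_j^*}b_j$, and let $H$ be the orthogonal complement of $w$ within the span of $b_1,\dots,b_v$. It has dimension $k$. For $u=|w|^2/\log L$ we have
$$uQ(x,H)=\frac{L^{2(U-U_J^*)}}{\log L}.$$
This is at most $1/\log L$ at each sample point. It tends to infinity with $L$ when $U>U_J^*$. By (4) and (11),
$$\widetilde\Delta\ \ge\ n\,\mathbb E_x\frac{uQ}{1+uQ}-\sum_{i\le\nu}uQ(x_i,H)\ \longrightarrow\ \sum_{j=1}^v\frac nv(1-U_j^*)\qquad(L\to\infty).$$
The summands on the right are independent. Each has the law of $\min(Y,n/v)$, where $Y$ is exponential with mean $1$. Apply Fatou's lemma and then let $n\to\infty$. The supremum is at least $(\mathbb Ee^{(1-\theta)Y})^v=\theta^{-v}$, and (5) gives equality.

(b) Let $x$ be standard normal with probability $s/n$, and zero otherwise. If at most $k$ observations are nonzero, some $H$ has $R_{\rm emp}(H)=0$. Since $k<d$, every discount must then equal $1$ almost everywhere off the origin, so $\Delta\ge s$. The probability of this event tends to
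$$e^{-s}\sum_{i<v}\frac{s^i}{i!}\ \ge\ \frac vs\cdot\frac{e^{-s}s^v}{v!}.$$
The bound $v!\le e\sqrt v\,(v/e)^v$ completes the proof. ∎

These examples have very heavy tails or very rare nonzero values. The next theorem shows that the size of the deviation cannot be improved even when the limiting law of the loss is prescribed.

**Theorem 3.** *Let $n\to\infty$ and $k/n\to\gamma\in(0,1)$.*

(a) *Let $\rho$ be any probability distribution on $[0,\infty)$. Suppose that $m=d-k$ satisfies $m\to\infty$ and $m=o(k)$. There are distributions on $\mathbb R^d$ for which $\rho_H$ does not depend on $H$ and converges weakly to $\rho$, and*
$$\min_HR_{\rm emp}(H)\to\Phi(\rho,\gamma)\quad\text{in probability}.$$

(b) *Let $p\ge2$, $\tau>1$ and $\kappa=\tau^{p/(p-1)}$. Suppose only that $d-k\to\infty$. There are distributions on $\mathbb R^d$ that satisfy (1) for all large $n$ and for which*
$$\min_H\frac{R_{\rm emp}(H)}{R(H)}\to(1-\sqrt{\kappa\gamma})_+^2\quad\text{in probability}.$$

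The examples are scale mixtures of normal vectors, whose limiting spectrum is classical.

**Proposition 2** (Marchenko–Pastur [11]; Silverstein–Bai [15]). *Let $d/n\to\gamma\in(0,1)$, and let $g_1,\dots,g_n$ be independent standard normal vectors in $\mathbb R^d$. Let $Z_1,\dots,Z_n\ge0$ be independent of them, with empirical distribution converging weakly to a probability distribution $\rho$ almost surely. Then the eigenvalue distribution of $\frac1n\sum Z_ig_ig_i^\top$ converges weakly, almost surely, to a probability distribution $F$. Its Stieltjes transform $w(z)=\int(\lambda-z)^{-1}dF(\lambda)$ satisfies*
$$z=-\frac1{w(z)}+\int\frac{q\,d\rho(q)}{1+\gamma q\,w(z)}\qquad(\operatorname{Im}z>0).\tag{12}$$

*Proof of Theorem 3.* Put $\gamma_n=(\sqrt v+n^{1/4})^2/n$. Then $\gamma_n\to\gamma$, and $B_v(n\gamma_n)\to0$ by (3).

(a) Let $x=\sqrt{Z/m}\,g$, where $g$ is standard normal and $Z\ge0$ is independent of $g$. We allow the law of $Z$ to depend on $n$, provided that it converges weakly to $\rho$. For every $H$, the loss has the law of $Z\chi_m^2/m$, which converges weakly to $\rho$. Applying Corollary 1(a) with $\gamma_n$ and each fixed $u$ shows that, for every $\varepsilon>0$, we have $\min_HR_{\rm emp}(H)\ge\Phi(\rho,\gamma)-\varepsilon$ with probability tending to $1$.

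For the reverse inequality, note that $\min_HR_{\rm emp}(H)$ is the average of the $m$ smallest eigenvalues of $\frac1n\sum Z_ig_ig_i^\top$. The hypothesis of Proposition 2 on the $Z_i$ holds by Hoeffding's inequality and the Borel–Cantelli lemma. Let $\alpha$ be the left end of the support of $F$. Since $m=o(d)$, the average has upper limit at most $\alpha$ almost surely.

For real $z<\alpha$ we have $0<w(z)<\infty$, and (12) extends to $z$ by dominated convergence. With $u=\gamma w(z)$ it becomes
$$z=\int\frac{q\,d\rho(q)}{1+uq}-\frac\gamma u\le\Phi(\rho,\gamma).$$
Hence $\alpha\le\Phi(\rho,\gamma)$, which proves (a).

(b) Choose $m\le d-k$ with $m\to\infty$ and $m=o(k)$. Put
$$c_m=\|\chi_m^2/m\|_p,\qquad q_n=(c_m/\tau)^{p/(p-1)}.$$
Then $c_m\to1$ and $q_n\to1/\kappa<1$. Carry out the construction of (a) inside a subspace $W$ of dimension $k+m$, with $Z=\kappa$ with probability $q_n$ and $Z=0$ otherwise.

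We check (1) for an arbitrary $k$-dimensional subspace $H\subset\mathbb R^d$. The loss is $Z\,g^\top Cg/m$, where $C$ is the compression to $W$ of the projection onto $H^\perp$. The eigenvalues of $C$ lie in $[0,1]$. At least $m$ of them equal $1$, because $\dim(W\cap H^\perp)\ge m$. Thus $mC/\operatorname{tr}C$ has eigenvalues in $[0,1]$ and trace $m$, so it is a convex combination of projections of rank $m$. Minkowski's inequality gives $\|g^\top Cg\|_p\le c_m\operatorname{tr}C$. Therefore
$$\|Q(\cdot,H)\|_p\le q_n^{1/p-1}c_m\,R(H)=\tau R(H).$$

For $H\subset W$ we have $R(H)=\kappa q_n\to1$. By (a), the least empirical risk among these subspaces converges in probability to
$$\sup_{u>0}\Bigl\{\frac1{1+\kappa u}-\frac\gamma u\Bigr\}=(1-\sqrt{\kappa\gamma})_+^2 .$$
Corollary 1(c), applied with $\gamma_n$, gives the matching lower bound over all $H$. ∎

## 6 Future work: model selection and the remaining cases

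The complexity $k+1$ increases with $k$ and does not involve $d$, so it suits the structural risk minimization proposed in [1]. Suppose that (1) holds with the same $p\ge2$ and $\tau$ for all linear subspaces of dimension at most $K<d$. Put $\kappa=\tau^{p/(p-1)}$ and
$$\sqrt{n\gamma_k}=\sqrt{k+1}+\sqrt{\log\bigl(2(k+1)(k+2)/\eta\bigr)}.$$
By Corollary 1(c) and a union bound, with probability at least $1-\eta$,
$$R(H)\le\frac{R_{\rm emp}(H)}{(1-\sqrt{\kappa\gamma_k})^2}$$
for all $k\le K$ with $\kappa\gamma_k<1$ and all $H$ of dimension $k$. This bound remains valid when $k$ is chosen from the data. It would be useful to estimate $\kappa$ from the sample, in the spirit of the data-driven penalties of [13].

Two cases are not settled here. For affine subspaces, we do not know whether $k+2$ is the best exponent in (5). When $d-k$ stays bounded, Theorems 1 and 2 apply, but Theorem 3 does not, so the constant in Corollary 1(c) may be improvable in that range.
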